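# On the inverse eigenvalue problem for the Lyapunov–Krasovskii functional of integral delay systems

Claude

*Autonomous unpublished manuscript*

## Summary

The Lyapunov–Krasovskii functional with prescribed derivative of an integral delay system is a compact quadratic form. We ask which sequences can be its eigenvalues. Whenever the functional exists and the kernel is nonzero, the ordered moduli $q_j$ of the eigenvalues satisfy $\sum_j j^{-2}|\log q_j|<\infty$, in any dimension and with no stability assumption.

For positive sequences with summable square roots, this condition is sufficient in two senses. A nonincreasing sequence that satisfies it is asymptotically equivalent to the spectrum of the functional of a stable scalar system with a nonnegative, absolutely continuous kernel. A strictly decreasing one is exactly such a spectrum, apart from additional eigenvalues of density zero, for an integrable scalar kernel. We also show that each nonzero stable scalar kernel shares its functional with exactly one other.

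## 1 Introduction

Integral delay equations are renewal equations with finite memory. They describe the incidence of an infection and the internal dynamics of predictor-based controllers. Functionals with prescribed derivative, a standard tool for differential delay systems [1], were constructed for these equations in [2]. Ortiz, Egorov and Mondié [3] extended the construction to unstable systems and derived from it a stability criterion in terms of the delay Lyapunov matrix.

Unlike its differential counterpart, the functional $v_0$ of [3] contains no point values of the state. It is the quadratic form of a compact operator on $L^2(-h,0)$, so it has a sequence of eigenvalues. For a stable system they measure the energy released by initial functions of unit norm, and they give the smallest error with which $v_0$ can be replaced by a form of finite rank. Stability tests, including recent ones [4], look only at the sign of a functional. Our question is: *which sequences can be its eigenvalues?*

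The question leads to Hankel operators. Khrushchev and Peller [5] asked which sequences are singular values of such operators, and Treil [6] showed that all nonincreasing nonnegative sequences are. Finer inverse results were obtained in [7, 8]. These theorems do not control the support of the kernel, whereas a finite delay requires compact support. For delay systems and for convolution operators on an interval, asymptotics are known under regularity assumptions on the kernel or its transform [9, 10]. We know of no earlier treatment of the inverse problem under the support constraint.

We show that finite memory imposes the condition
$$\sum_{j\ge1}\frac{|\log q_j|}{j^2}<\infty ,$$
which excludes geometric decay, for instance. Among sequences with summable square roots there is no other restriction on the asymptotic behavior. If the sequence is strictly decreasing and the kernel may have an integrable singularity at zero, then all eigenvalues outside a set of density zero can be assigned exactly. We do not prove that this exceptional set can be removed.

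Section 2 describes the system and Section 3 gathers the tools. Section 4 reduces the scalar functional to a Hankel operator. Three results on such operators are given in Section 5 and combined in Section 6. Examples follow in Section 7. The longer proofs are in the appendix.

*Notation:* The singular values of a compact operator are $s_1\ge s_2\ge\dots$, and $\hat m(s)=\int e^{-st}m(t)\,dt$. Functions on $(0,h)$ are extended by zero, and $\|\cdot\|_1$ is the $L^1$ or $\ell^1$ norm. We use the Weyl and Ky Fan inequalities for singular values [11, Ch. II], complexifying the spaces when needed.

## 2 The System

We study
$$x(t)=\int_{-h}^0F(\theta)x(t+\theta)\,d\theta,\qquad t\ge0, \tag{1}$$
with a real integrable $n\times n$ kernel and square integrable initial functions. This includes the kernels of bounded variation treated in [3]. Put $f(t)=F(-t)$, and identify the state $x_t$ with the function $\tau\mapsto x(t-h+\tau)$ in $L^2(0,h)$.

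For $m\in L^1(0,h)$ define
$$(Ju)(t)=u(h-t),\qquad (V_mu)(t)=\int_0^tm(t-\tau)u(\tau)\,d\tau,\qquad(\Gamma_mu)(t)=\int_0^hm(t+\tau)u(\tau)\,d\tau .$$
The operators $V_m$ and $\Gamma_m$ are compact on $L^1(0,h)$ and on $L^2(0,h)$, with norms at most $\|m\|_1$. Moreover, $I-V_m$ is invertible and $V_{Jm}=J\Gamma_m$. Unless stated otherwise, operators act on $L^2$. Writing (1) on $(0,h)$ with $x_0=\varphi$ gives
$$x_h=M\varphi,\qquad M=(I-V_f)^{-1}\Gamma_fJ. \tag{2}$$

We call the system, or its kernel, *stable* if $H(s)=I-\hat f(s)$ is invertible for $\operatorname{Re}s\ge0$. By the Paley–Wiener theorem [12, Ch. 2], this is equivalent to exponential stability. For a stable system and a matrix $W>0$, the functional is
$$v_0(\varphi)=\int_0^\infty x^T(t)Wx(t)\,dt=\langle Q\varphi,\varphi\rangle .$$
The operator $Q$ is self-adjoint and compact, and
$$Q-M^*QM=M^*WM. \tag{3}$$

For an unstable system that has a Lyapunov matrix, $v_0$ is defined in [3] as a double integral with a bounded kernel, and its derivative along solutions is again $-x^TWx$ [3, Theorem 2]. Integration over $(0,h)$ shows that the associated compact self-adjoint operator also satisfies (3).

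In both cases we write $q_j=s_j(Q)$. For a stable system $Q\ge0$, so the $q_j$ are eigenvalues. If in addition $W=I$, the functional $v_1(\varphi)=v_0(\varphi)+\|\varphi\|^2$ behind the stability test of [3] has the eigenvalues $1+q_j$.

For scalar systems we always take $W=1$. Replacing $F(\theta)$ by $aF(a\theta)$, $a>0$, changes the delay to $h/a$ and preserves stability and the $q_j$. We may therefore choose $h$ freely in the constructions.

## 3 Auxiliary Elements

**Definition 1.** A positive nonincreasing sequence $p_j\to0$ is *admissible* if $\sum_jj^{-2}|\log p_j|<\infty$.

Admissibility is preserved by positive powers, by constant factors and by passing from $p_j$ to $p_{2j}$.

**Definition 2.** Two positive nonincreasing sequences are *asymptotically equivalent*, written $a_j\approx b_j$, if for each $\varepsilon>0$ and all large $j$
$$a_{\lceil(1+\varepsilon)j\rceil}\le(1+\varepsilon)b_j,\qquad b_{\lceil(1+\varepsilon)j\rceil}\le(1+\varepsilon)a_j .$$

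This is an equivalence relation. For $b_j=Cj^{-\alpha}$ it means that $a_j/b_j\to1$.

**Lemma 1.** Let a scalar $m\in L^1$ be supported in $[\alpha,\beta]\subset[0,h]$. Then $\|\Gamma_m\|\le\sup_\xi|\hat m(i\xi)|$. If $|\hat m(i\xi)|\le\delta$ for $|\xi|>\Xi$, then $\Gamma_m$ lies within $\delta$ of an operator of rank at most $1+(2\beta-\alpha)\Xi/\pi$.

*Proof.* The operator acts in $L^2(0,\beta)$ and vanishes on its complement. On $(0,2\beta)$ the function $m$ agrees with its periodization of period $\ell=2\beta-\alpha\ge\beta$. Hence $\Gamma_m$ is a compression of a reflection composed with a convolution on the circle of length $\ell$. The latter operator has the singular values $|\hat m(2\pi il/\ell)|$, $l\in\mathbb Z$. ∎

The next lemma is a form of Ingham's construction [13]. It is proved in Appendix A.

**Lemma 2.** Let $\sigma_j$ be admissible.

i) There is an admissible sequence $\eta_j$ such that $\eta_{\lceil\varepsilon N\rceil}=o(\sigma_N)$ for every $\varepsilon>0$.

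ii) There are an even $C^\infty$ probability density $\chi$ supported in $[-1,1]$ and a nonincreasing integrable function $E$ on $[0,\infty)$ such that
$$\hat\chi(i\xi)\ge0\quad(\xi\in\mathbb R),\qquad|\hat\chi(s)|\le e^{|\operatorname{Re}s|}E(|s|)\quad(s\in\mathbb C),$$
and $T(u)=\int_u^\infty E$ satisfies $N\,T(\varepsilon N)=o(\sigma_N)$ for every $\varepsilon>0$.

## 4 The Functional and a Hankel Operator

In this section $n=1$. We associate with the kernel a function $G$ on $(0,h)$ through
$$f+\Gamma_Gf=G. \tag{4}$$
For $c=JG$ this is the Volterra equation $c=Jf+V_fc$, so $f$ determines $G$ uniquely. Equation (4) is of Marchenko type, and correspondences of this kind are classical for Krein systems [14]. Appendix B gives a direct proof of the version we need.

**Theorem 1.** Equation (4) is a bijection between stable scalar kernels $f\in L^1(0,h)$ and real functions $G\in L^1(0,h)$ with $\|\Gamma_G\|<1$. The function $f$ has bounded variation if and only if $G$ does. Moreover,
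$$I+Q=J(I-\Gamma_G^2)^{-1}J,\qquad q_j=\frac{s_j(\Gamma_G)^2}{1-s_j(\Gamma_G)^2}. \tag{5}$$

**Corollary 1.** For each nonzero stable scalar kernel on $[-h,0]$, exactly one other stable kernel on $[-h,0]$ has the same functional $v_0$.

*Proof.* By (5), knowing $Q$ is the same as knowing $\Gamma_G^2$. The kernel of $\Gamma_G^2$ is $\int_0^\infty G(t+u)G(\tau+u)\,du$. Applying $\partial_t+\partial_\tau$ in the sense of distributions gives $-G(t)G(\tau)$, which determines $G$ up to sign. By Theorem 1, the two signs give distinct stable kernels. ∎

**Remark 1.** For a stable scalar kernel of bounded variation, $\hat G(i\xi)=O(1/|\xi|)$. Lemma 1 and (5) then give $\sqrt{q_j}=O(1/j)$. The assumption $\sum\sqrt{p_j}<\infty$ used below is thus close to necessary in the class of [3].

## 5 Key Results

The restriction on the spectrum comes from the characteristic roots. Very small singular values would push the roots further to the left than an entire function of exponential type allows.

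**Lemma 3.** If a real scalar function $m\in L^1(0,h)$ is nonzero, then $s_j(\Gamma_m)$ is admissible.

*Proof.* Multiplying by a constant, we may assume $\|m\|_1\le1/2$. Consider the scalar system (1) with $f=m$. By (2),
$$s_j(M)\le2s_j(\Gamma_m)\le1 .$$
The function $H=1-\hat m$ is the Laplace transform of a compactly supported measure, and the convex hull of the support has length $d>0$. Order the zeros $z_j$ of $H$ by modulus, with multiplicities. They lie in the open left half-plane. The Cartwright–Levinson theorem [15, Lecture 17] states that
$$\frac{j}{|z_j|}\to\frac d\pi,\qquad\sum_j\frac{|\operatorname{Re}z_j|}{|z_j|^2}<\infty .$$
Consequently $\sum_jj^{-2}|\operatorname{Re}z_j|<\infty$.

The solutions $t^ke^{zt}$ that correspond to $z_1,\dots,z_N$ span an $N$-dimensional invariant subspace of $M$. On this subspace $M$ is translation by $h$, with determinant $\prod_{j\le N}e^{hz_j}$. By Weyl's inequality, the modulus of this determinant is at most $\prod_{j\le N}s_j(M)$. Hence all $s_j(\Gamma_m)$ are positive, and
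$$\sum_{j\le N}\log\frac1{2s_j(\Gamma_m)}\le h\sum_{j\le N}|\operatorname{Re}z_j| .$$
All terms are nonnegative. Multiply by $N^{-3}$ and sum over $N$. Since $\sum_{N\ge j}N^{-3}$ lies between $j^{-2}/2$ and $2j^{-2}$, the lemma follows. ∎

The following two converses are proved in Appendices C and D.

**Lemma 4.** Let $\sigma_j$ be admissible and summable. There is an absolutely continuous $f\ge0$ on $[0,h]$ with $\|f\|_1\le1/2$ and $s_j(\Gamma_f)\approx\sigma_j$.

**Lemma 5.** Let $\sigma_1>\sigma_2>\dots>0$ be a finite or summable sequence, and let $\eta_k$ be admissible. There is a real $G\in L^1(0,h)$ such that the singular values of $\Gamma_G$, with multiplicities, consist of the $\sigma_j$ and of a sequence $e_1\ge e_2\ge\dots$ with $e_k\le\eta_k$. The function $G$ is $C^\infty$ on $(0,\infty)$, and on $[0,\infty)$ if the sequence $\sigma_j$ is finite.

## 6 Main Result: The Possible Eigenvalues

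**Theorem 2.** Let $F\ne0$ be an integrable $n\times n$ kernel and let $W>0$. If a compact self-adjoint operator $Q$ satisfies
$$Q-M^*QM\ge M^*WM,$$
then $s_j(Q)$ is admissible. In particular, $q_j$ is admissible whenever the functional $v_0$ of Section 2 is defined, whether or not the system is stable.

*Proof.* Ky Fan's inequality gives
$$\lambda_{\min}(W)\,s_{2j}(M)^2\le s_{2j}(Q-M^*QM)\le(1+\|M\|^2)\,s_j(Q).$$
By (2), $\Gamma_f=(I-V_f)MJ$. If $m$ is a nonzero entry of $f$, then $\Gamma_m$ is a block of $\Gamma_f$. Therefore $s_j(Q)\ge C\,s_{2j}(\Gamma_m)^2$ with $C>0$, and Lemma 3 applies. ∎

**Remark 2.** For large $j$ we have $|\log q_j|/j\le\sum_{k\ge j}k^{-2}|\log q_k|$, so $q_j=e^{-o(j)}$. A form of rank $N$ differs from $v_0$ by at least $q_{N+1}$ in operator norm. For a nonzero kernel, no choice of basis therefore gives finite rank approximations of $v_0$ that converge geometrically in this norm.

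**Theorem 3.** Let $h>0$, and let $p_j$ be positive and nonincreasing with $\sum\sqrt{p_j}<\infty$. There is a stable system (1) with $q_j\approx p_j$ if and only if $p_j$ is admissible. In that case the kernel can be chosen scalar, nonnegative and absolutely continuous.

*Proof.* *Necessity:* We have $p_j\ge q_{2j}/2$ for large $j$, and Theorem 2 applies.

*Sufficiency:* Take $f$ from Lemma 4 with $\sigma_j=\sqrt{p_j}$. It is stable because $\|f\|_1<1$. The Volterra form of (4) gives
$$J\Gamma_f=(I-V_f)J\Gamma_G .$$
Both $I-V_f$ and its inverse differ from $I$ by compact operators. For any $\varepsilon>0$, each is thus the sum of an operator of finite rank and one of norm at most $1+\varepsilon$. It follows that $s_j(\Gamma_G)\approx s_j(\Gamma_f)\approx\sigma_j$, and (5) gives $q_j\approx p_j$. ∎

**Theorem 4.** Let $h>0$, and let $p_1>p_2>\dots>0$ be a finite or infinite sequence with $\sum\sqrt{p_j}<\infty$.

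i) For each admissible sequence $\rho_k$ there is a stable scalar kernel $F\in L^1(-h,0)$, of class $C^\infty$ on $[-h,0)$, for which the $q_j$ consist of all the $p_j$ and of a sequence $r_1\ge r_2\ge\dots$ with $r_k\le\rho_k$.

ii) If the sequence has $N<\infty$ terms, there is a stable scalar kernel $F\in C^\infty[-h,0]$ with $q_j=p_j$ for $j\le N$.

iii) If the sequence is infinite, there is a stable system (1) with an integrable kernel such that
$$p_j=q_{k_j}\ \text{ for all } j,\qquad k_j/j\to1,$$
if and only if $p_j$ is admissible. The kernel can then be chosen as in i).

*Proof.* i) Apply Lemma 5 with
$$\sigma_j=\sqrt{\frac{p_j}{1+p_j}},\qquad\eta_k=\sqrt{\frac{\rho_k}{1+\rho_k}} .$$
Then $\|\Gamma_G\|<1$, and Theorem 1 gives a stable kernel with the required eigenvalues. The identity $f=G-\Gamma_Gf$ transfers the smoothness of $G$ to $f$.

ii) In the same construction, take $\rho_1<p_N$.

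iii) *Necessity:* We have $p_j\ge q_{2j}$ for large $j$, and Theorem 2 applies.

*Sufficiency:* By Lemma 2 i), choose an admissible $\rho_k$ with $\rho_{\lceil\varepsilon N\rceil}=o(p_N)$ for every $\varepsilon>0$, and use i). For large $N$, at most $\varepsilon N$ of the $r_k$ are greater than or equal to $p_N$. Hence $N\le k_N\le(1+\varepsilon)N$. ∎

## 7 Illustrative Examples

**Example 1.** Let $G\equiv\gamma$ on $(0,h)$. Then $J\Gamma_G$ is $\gamma$ times the integration operator, so $s_j(\Gamma_G)=|\gamma|h/(\pi(j-\frac12))$. Theorem 1 applies when $|\gamma|h<\pi/2$. Equation (4) becomes $f'(t)=\gamma f(h-t)$ with $f(h)=\gamma$, and we obtain
$$F_\gamma(\theta)=\gamma\,\frac{\cos\left(\frac\pi4+\gamma(\theta+\frac h2)\right)}{\cos\left(\frac\pi4-\frac{\gamma h}2\right)},\qquad q_j=\frac{\gamma^2h^2}{\pi^2(j-\frac12)^2-\gamma^2h^2}.$$
The kernels $F_\gamma$ and $F_{-\gamma}$ form the pair of Corollary 1. As $\gamma h\uparrow\pi/2$, the first stays bounded and its integral tends to one, while the second becomes unbounded. Their functionals coincide throughout.

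**Example 2.** Let $p_j=\exp\left(-j/\log^a(j+e^a)\right)$ with $a\ge0$. This sequence is admissible exactly when $a>1$. In that case it is realized asymptotically by a nonnegative absolutely continuous kernel, and exactly, up to density zero, by an integrable kernel. For $a\le1$, no nonzero system of any dimension or delay satisfies even $q_j=O(p_j)$.

## 8 Conclusion

Finite memory forces the eigenvalues of the functional to have a convergent logarithmic sum. For sequences with summable square roots, this condition characterizes the spectra up to asymptotic equivalence, already among nonnegative kernels of bounded variation. For strictly decreasing sequences and integrable kernels, it characterizes them up to additional eigenvalues of density zero.

Two questions remain open. The first is whether the additional eigenvalues can always be avoided. The second is whether Theorem 4 iii) holds with kernels of bounded variation.

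## Appendix A. Proof of Lemma 2

The function $\omega(u)=\sqrt u+\log(\sigma_1/\sigma_{\lceil u\rceil})$, $u>0$, is nonnegative and nondecreasing, and $\int_1^\infty\omega(u)u^{-2}du<\infty$. Choose $u_k\ge k$ with $\int_{u_k}^\infty\omega(ku)u^{-2}du\le2^{-k}$, and put
$$\Omega(u)=\sum_{k:\ u_k\le u}\omega(ku).$$
Then $\Omega$ is nondecreasing and $\int_1^\infty\Omega(u)u^{-2}du<\infty$. For each $\varepsilon>0$ we have $\Omega(\varepsilon u)\ge\omega(u)$ for all large $u$. Thus $\eta_j=e^{-\Omega(j)}$ proves i).

For ii), put $m_k=\lceil\Omega(2^{k+1})\rceil$ and $a_k=e\,2^{-k}$. Choose $k_0$ so that $\sum_{k\ge k_0}2m_ka_k\le1$. Let $\chi$ be the infinite convolution that contains $2m_k$ copies of the uniform distribution on $[-a_k,a_k]$ for each $k\ge k_0$. Then
$$\hat\chi(s)=\prod_{k\ge k_0}\left(\frac{\sinh a_ks}{a_ks}\right)^{2m_k},\qquad\left|\frac{\sinh as}{as}\right|\le e^{a|\operatorname{Re}s|}\min\left\{1,\frac1{a|s|}\right\}.$$
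The product is nonnegative on the imaginary axis. For $2^k\le|s|<2^{k+1}$, the minimum in the $k$-th factor contributes at most $e^{-2m_k}\le e^{-2\Omega(|s|)}$. We may therefore take $E=Ce^{-2\Omega}$. Since $\Omega(u)\ge\sqrt u$ for large $u$, the density is smooth, and
$$T(\varepsilon N)=O\big(e^{-\Omega(\varepsilon N)}\big)=O\big(\sigma_Ne^{-\sqrt N}\big).\qquad∎$$

## Appendix B. Proof of Theorem 1

*Part one.* Let $f$ be stable. The shifted solutions $y(t)=x(t-h)$ form the subspace
$$\mathcal X=\{y\in L^2(0,\infty):\ y-f*y=0\text{ on }(h,\infty)\}.$$
The function
$$B(s)=e^{-hs}\frac{H(-s)}{H(s)}=\frac{e^{-hs}-\widehat{Jf}(s)}{1-\hat f(s)}$$
is bounded and analytic in the right half-plane and has modulus one on the imaginary axis. It defines a causal isometry $\mathcal B$ of $L^2(0,\infty)$.

For $y,z\in L^2(0,\infty)$, the inner products on the imaginary axis satisfy
$$\langle H\hat y,e^{-hs}\hat z\rangle=\langle\hat y,BH\hat z\rangle .$$
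The left side vanishes for all $z$ exactly when $y\in\mathcal X$. Multiplication by $H$ is invertible on the Hardy space. Hence $\mathcal X$ is the orthogonal complement of the range of $\mathcal B$, and $I-\mathcal B\mathcal B^*$ is the projection onto $\mathcal X$.

Let $P$ be restriction to $(0,h)$. The term $e^{-hs}$ in $B$ has no effect on this interval, so $P\mathcal B=-V_cP$ with $c=(I-V_f)^{-1}Jf=JG$. The map $R=P|_{\mathcal X}$ takes a solution to its initial function. It is invertible, and $\|R^{-1}\varphi\|^2=\|\varphi\|^2+v_0(\varphi)$. Therefore
$$(I+Q)^{-1}=RR^*=P(I-\mathcal B\mathcal B^*)P^*=I-V_cV_c^*=J(I-\Gamma_G^2)J .$$
This proves (5) and $\|\Gamma_G\|<1$.

*Part two.* Let $\|\Gamma_G\|<1$ and $0\le a\le1$. On $L^1$, the operator $I+a\Gamma_G$ is Fredholm of index zero. Its range is closed and contains $L^2$, so it is invertible. Thus $f_a=a(I+a\Gamma_G)^{-1}G$ is the unique kernel associated with $aG$, and it depends continuously on $a$ in $L^1$.

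The set of $a$ for which $f_a$ is stable contains zero. It is open, because $|H|$ is bounded away from zero on the closed right half-plane for a stable kernel. On this set, (5) gives
$$\int_0^\infty x^2(t)\,dt\le\frac{\|\varphi\|^2}{1-\|\Gamma_G\|^2}.$$
Solutions on finite intervals depend continuously on the kernel, so the bound persists at limit points. It excludes a solution $e^{st}$ with $\operatorname{Re}s\ge0$. The set is therefore closed, and $f_1$ is stable.

Finally, convolution with an integrable function preserves bounded variation. The identities $f=G-\Gamma_Gf$ and $c=Jf+V_fc$ give the remaining assertion. ∎

## Appendix C. Proof of Lemma 4

We build a kernel with one interior singularity and a transform of modulus roughly $\sigma_{|\xi|}$. That such a transform governs the eigenvalues is the principle behind Widom's asymptotics [10]. Since $\sigma_j$ may be irregular, we give direct estimates.

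*Construction.* Take $h=2\pi$, and take $\chi,E,T$ from Lemma 2. Put $\Phi(\xi)=\hat\chi(i\xi)$ and $d_j=\sigma_j-\sigma_{j+1}$, so that $\sum jd_j=\sum\sigma_j<\infty$. Choose a nondecreasing sequence $1\le w_j\le j$ that tends to infinity so slowly that
$$\sum_jjw_jd_j<\infty,\qquad N\,T(N/w_N^2)=o(\sigma_N). \tag{6}$$
Define
$$g_j(t)=\frac{\sin jt}{\pi t}\,\Phi(jt/w_j).$$
Its Fourier transform is the indicator of $[-j,j]$ convolved with a probability density on $[-j/w_j,j/w_j]$. It takes values in $[0,1]$, equals one for $|\xi|\le j(1-1/w_j)$, and vanishes for $|\xi|\ge j(1+1/w_j)$. Also $|g_j|\le j$, and
$$\int_{|t|\ge u}|g_j(t)|\,dt\le w_j\,T(uj/w_j),\qquad u\ge0. \tag{7}$$
Bernstein's inequality gives $\|g_j'\|_1\le2jw_jT(0)$.

Let $\kappa=\chi/\chi(0)$. Since $\Phi\ge0$, we have $0\le\kappa\le1$. Choose $j_0$ with $\sum_{j\ge j_0}jd_j\le1/8$, and set
$$f(\pi+t)=\kappa(t)\Big(\frac18+\sum_{j\ge j_0}d_jg_j(t)\Big). \tag{8}$$
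Then $0\le f\le1/4$ and $f$ is supported in $[\pi-1,\pi+1]$, so $\|f\|_1\le1/2$. By (6), $f$ is absolutely continuous.

Multiplication by $\kappa$ convolves a Fourier transform with the probability density $\Phi/(2\pi\chi(0))$. The mass of this density outside $[-u,u]$ is $O(T(u))$. Fix $0<\varepsilon<1/4$ and let $N\to\infty$.

*Upper bound.* Split (8) as $f=f_1+f_2+f_3$. Here $f_1$ contains the constant and the terms with $j\le\varepsilon N$, the function $f_2$ contains those with $\varepsilon N<j<N$, and $f_3$ contains those with $j\ge N$.

For $|\xi|>3\varepsilon N$ we have $|\hat f_1(i\xi)|=O(T(\varepsilon N))=o(\sigma_N)$, uniformly. By Lemma 1, $\Gamma_{f_1}$ is within $o(\sigma_N)$ of an operator of rank at most $1+6\varepsilon N$.

Likewise, $|\hat f_2(i\xi)|=o(\sigma_N)$ uniformly for $|\xi|>(1+2\varepsilon)N$. By (6) and (7), the part of $f_2$ outside $[\pi-\varepsilon,\pi+\varepsilon]$ has $L^1$ norm at most
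$$\sigma_1N\,T(\varepsilon^2N/w_N)=o(\sigma_N).$$
Discarding this part changes both the operator and the transform by $o(\sigma_N)$. Lemma 1, applied on the short interval, places $\Gamma_{f_2}$ within $o(\sigma_N)$ of an operator of rank at most $1+(1+4\varepsilon)N$.

Finally, $\|\Gamma_{f_3}\|\le\sup|\hat f_3(i\xi)|\le\sum_{j\ge N}d_j=\sigma_N$. Adding the three pieces gives
$$s_{\lceil(1+11\varepsilon)N\rceil}(\Gamma_f)\le(1+o(1))\sigma_N. \tag{9}$$

*Lower bound.* Compress $\Gamma_f$ to $L^2(0,\pi)$ and compose it with the reflection of that interval. The result $X$ has the kernel $f(\pi+t-\tau)$, and $s_j(X)\le s_j(\Gamma_f)$.

The Fourier transform of (8) is nonnegative. The terms with $j\ge N$ show that it is at least $(1-o(1))\sigma_N$ for $|\xi|\le\Xi=(1-2\varepsilon)N$. Thus
$$X\ge(1-o(1))\sigma_NS,$$
where $S$ has the kernel $\sin\Xi(t-\tau)/(\pi(t-\tau))$ on $(0,\pi)$.

We now use the standard trace argument [16]. We have $0\le S\le I$ and $\operatorname{tr}S=\Xi$. Integration of the squared kernel gives $\operatorname{tr}(S-S^2)=O(\log\Xi)$. The eigenvalues of $S$ not exceeding $1-\varepsilon$ therefore have sum $O(\log\Xi)$, and at least $\Xi-O(\log\Xi)$ eigenvalues exceed $1-\varepsilon$. For large $N$ this yields
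$$s_{\lfloor(1-3\varepsilon)N\rfloor}(\Gamma_f)\ge(1-2\varepsilon)\sigma_N. \tag{10}$$
As $\varepsilon$ is arbitrary, (9) and (10) give $s_j(\Gamma_f)\approx\sigma_j$. ∎

## Appendix D. Proof of Lemma 5

Assigning singular values through almost orthogonal rank one Hankel operators is an idea from [5, 6]. Their kernels are exponentials, which we must cut off. We first bound the singular values created by the cutoff, uniformly in the exponents.

*Part one.* Take $h=\pi$, and apply Lemma 2 ii) to the sequence $\eta_k$. For $\mu>0$ put
$$G_\mu(t)=2\mu e^{-\mu t}\int_t^\infty\chi(u-2)\,du\quad(t\ge0),\qquad P_\mu=\Gamma_{G_\mu}.$$
The function $G_\mu$ is supported in $[0,3]$, satisfies $\|G_\mu\|_1\le2$, and has the transform
$$\hat G_\mu(il)=\frac{2\mu}{\mu+il}\Big(1-e^{-2(\mu+il)}\hat\chi(\mu+il)\Big).$$
Comparison of Fourier coefficients on $(0,2\pi)$ gives
$$G_\mu(t)=\frac{2\mu e^{-\mu t}}{1-e^{-2\pi\mu}}+\sum_{l\in\mathbb Z}\beta_l(\mu)e^{ilt},\qquad|\beta_l(\mu)|\le\frac{e^{-\mu}}\pi E(|l|). \tag{11}$$
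As a Hankel kernel on $L^2(0,\pi)$, the first term gives the orthogonal projection $\Pi_\mu$ onto the unit vector $\phi_\mu$ proportional to $e^{-\mu t}$. Each $e^{ilt}$ gives an operator of rank one and norm $\pi$. Hence $\|P_\mu-\Pi_\mu\|\to0$ as $\mu\to\infty$. Also, $\phi_\mu\to0$ weakly.

Let $C_0=1+\sum\sigma_j$. Consider any $A=\sum_{j\le N}a_jP_{\mu_j}$ with $\|a\|_1\le C_0$ and all $\mu_j\ge\mu_0$. In (11), keep the $N$ projections and the harmonics with $|l|<\lfloor k/2\rfloor$. These harmonics are the same for all $j$, so the total rank is at most $N+k-1$. Therefore
$$s_{N+k}(A)\le C_0e^{-\mu_0}\sum_{|l|\ge\lfloor k/2\rfloor}E(|l|).$$
The sum is $o(\eta_k)$. We can thus fix $\mu_0$ so large that every such $A$ satisfies
$$s_{N+k}(A)<\eta_k,\qquad k\ge1. \tag{12}$$

*Part two.* We construct exponents $\mu_j\ge\mu_0$ and self-adjoint operators $A_N=\sum_{j\le N}a_j^{(N)}P_{\mu_j}$ with the following properties.

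(a) The numbers $\sigma_1,\dots,\sigma_N$ are simple eigenvalues of $A_N$. Their Jacobian with respect to the $N$ coefficients is invertible.

(b) No $\sigma_j$ with $j>N$ is an eigenvalue of $A_N$.

(c) For every $k$, fewer than $k$ singular values of $A_N$ are at least $\eta_k$, once one copy of each of $\sigma_1,\dots,\sigma_N$ is removed.

(d) For $N\ge1$, $\|a^{(N)}-(a^{(N-1)},\sigma_N)\|_1\le2^{-N}$.

Property (d) ensures that $\|a^{(N)}\|_1\le C_0$. Start from $A_0=0$. Given $A_N$, consider
$$A(a,\mu)=\sum_{j\le N}a_jP_{\mu_j}+a_{N+1}P_\mu .$$
On $L^2\oplus\mathbb R$, let $R_\mu$ be the orthogonal reflection that exchanges $(\phi_\mu,0)$ and $(0,1)$. Compactness gives $\|P_{\mu_j}\phi_\mu\|\to0$. Hence, in operator norm as $\mu\to\infty$,
$$R_\mu(P_{\mu_j}\oplus0)R_\mu\to P_{\mu_j}\oplus0,\qquad R_\mu(P_\mu\oplus0)R_\mu\to0\oplus1 .$$

At $a^*=(a^{(N)},\sigma_{N+1})$, the limiting family equals $A_N\oplus\sigma_{N+1}$. By (a) and (b), this operator has $\sigma_1,\dots,\sigma_{N+1}$ as simple eigenvalues, and their Jacobian is block diagonal and invertible.

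Simple isolated eigenvalues depend analytically on the operator. Apply the implicit function theorem, with the $N+1$ conjugated operators as parameters. For all large $\mu$ it gives coefficients $a(\mu)\to a^*$, real analytic in $\mu$, such that $A(a(\mu),\mu)$ satisfies (a) and (d) at level $N+1$.

We next check (c). If $\eta_k\le\sigma_{N+1}$, it follows from (12). Only finitely many $k$ have $\eta_k>\sigma_{N+1}$. For each of them, (c) holds for the limit $A_N\oplus\sigma_{N+1}$. It persists for large $\mu$, because the number of singular values that are at least $\eta_k$ is upper semicontinuous in operator norm.

For (b), fix $j>N+1$. The number $\sigma_j$ is not an eigenvalue of the limit, so $\sigma_jI-A(a(\mu),\mu)$ is invertible for sufficiently large $\mu$. By the analytic Fredholm theorem, it fails to be invertible only on a discrete subset of the half-line where $a(\mu)$ is defined. Choosing a large $\mu_{N+1}$ outside the countable union of these subsets completes the induction.

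*Part three.* If the sequence $\sigma_j$ is finite, we stop at its last term. Otherwise, (d) shows that $a^{(N)}$ converges in $\ell^1$ to some $a$. Put $G=\sum_ja_jG_{\mu_j}\in L^1$. Every derivative of $G_\mu$ is bounded on $[\varepsilon,\infty)$ uniformly in $\mu\ge\mu_0$, so $G$ is smooth on $(0,\infty)$.

Since $A_N\to\Gamma_G$ in norm, each $\sigma_j$ is an eigenvalue of $\Gamma_G$. The number of singular values strictly above a given level is lower semicontinuous. Thus (c) gives
$$\#\{i:\ s_i(\Gamma_G)>\eta_k\}\le\#\{j:\ \sigma_j>\eta_k\}+k-1 .$$
At most $k-1$ of the remaining singular values exceed $\eta_k$, that is, $e_k\le\eta_k$. ∎
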